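\documentclass[12pt]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\uu}{\mathbf u}

\begin{document}

\title[Limits of delay independence in a Cournot model]{Limits of delay-independent stability in a Cournot duopoly with tax evasion and seasonal adjustment speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Cournot duopoly with tax evasion, hyperbolic demand and identical firms is known to be locally stable for every delay, every quadratic fine and all adjustment speeds. We prove that this fails as soon as the speeds are multiplied by a common smooth, nonconstant periodic factor. If the factor is $1+\eps f$, with $f\neq0$ fixed of mean zero and $\eps$ small, the delays which remain stable for all fines and speeds have total length of order $\eps^{-2}$. They form a nowhere dense set whenever $f$ is not a trigonometric polynomial. For $f(t)=\cos t$ we determine, asymptotically as $\eps\to0$, the steepest fine compatible with delay independence at all speeds.
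\end{abstract}

\maketitle

\section*{Introduction}

Time delays have been part of the study of Cournot's model \cite{C} for more than forty years \cite{HR}. Goerke and Runkel \cite{GR} allowed the firms to evade a sales tax, and in dynamic versions of their model \cite{BNO,IVA,VAI} each firm adjusts both its output and its declared revenue. Villafuerte-Segura, Alvarado-Santos and Itz\'a-Ortiz \cite[Theorem~2.6]{VAI} gave conditions under which the equilibrium of such a duopoly is asymptotically stable for every delay. In their example with inverse demand $p(u)=1/u$ and identical firms, the conditions hold whatever the speeds and the convex fine may be \cite[Section~3]{VAI}. Unequal marginal costs were later considered for the same demand in \cite{IVA}. In these works the speeds and the delay are constant. We ask how much of this unconditional example survives when all the speeds are multiplied by a smooth periodic factor $w(t)$. After a change of time, this is the original model with a periodically varying delay.

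Call a delay \emph{safe} if the equilibrium of that example is locally asymptotically stable for all quadratic fines and all speeds common to the two firms. We prove that every delay is safe only when $w$ is constant: otherwise almost every long delay is unsafe. For $w=1+\eps f$, with $f\ne0$ of mean zero, we bound the measure of the safe delays from above and below by constant multiples of $\eps^{-2}$ as $\eps\to0$. If $f$ has infinitely many harmonics, the safe delays are nevertheless nowhere dense. For $w=1+\eps\cos t$ and linear costs, stability for all delays and speeds is lost when $qF''\sim32(1-\sigma)\eps^{-2}$, where $F$ is the fine, $q$ the probability of detection and $\sigma$ the tax rate.

It is known that a varying delay can destabilize an equation which is stable at each of its frozen values \cite{L}. A Cantor set appears in \cite{MOR}, where it describes which delay functions can be made constant by a change of time, regardless of the equation. All our delays can be made constant, and our set describes stability. Arithmetic effects are also known for equations with two delays \cite{MB} and for a forced neutral equation \cite{JL}. We know of no earlier result on this duopoly with varying speeds or delay.

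Instability comes from a resonance between a positive and a negative frequency, the mechanism of Krein's theory of parametric resonance \cite{YS}. We detect it through the sign of one explicit series. Stability at safe delays comes from the fact that two nearby Fourier modes cannot both be resonant when the delay is badly approximated by rational multiples of the period. This idea is familiar from small divisor problems \cite{CW}. The work here is to make it uniform in the fine and the speeds.

Section~1 sets up the model and the auxiliary lemmas. Section~2 contains the criteria for stability and instability and the main theorem. Section~3 treats examples, including the sharp threshold for the fine, and Section~4 discusses the economic meaning and the scope of the results.

\section{The model}

Firm $j=1,2$ produces $x_j$ and declares the revenue $z_j$. The inverse demand is $p(u)=1/u$, and the second firm observes the first with a delay $\tau>0$. The revenues are therefore
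\[
R_1=\frac{x_1(t)}{x_1(t)+x_2(t)},\qquad R_2=\frac{x_2(t)}{x_1(t-\tau)+x_2(t)}.
\]
Fix $\sigma,q\in(0,1)$ and a cost function $C(x)=c_0+c_1x+c_2x^2$ with $c_1>0$ and $c_0,c_2\geq0$. The fine is $F(u)=hu^2/2$ with $h>0$. As in \cite{VAI}, the expected profits are
\[
P_j=(1-q\sigma)R_j-C(x_j)-(1-q)\sigma z_j-qF(R_j-z_j).
\]
Throughout, $w$ is a positive $2\pi$-periodic function of class $C^\infty$ with mean $1$. We study the system
\begin{equation}\label{model}
\dot x_j=k_1w(t)\frac{\partial P_j}{\partial x_j},\qquad
\dot z_j=k_3w(t)\frac{\partial P_j}{\partial z_j},\qquad j=1,2,
\end{equation}
where $k_1,k_3>0$. For $w\equiv1$ this is the example of \cite{VAI}. The equilibrium does not depend on $w$ or $\tau$. It is given by $x_j=x^*>0$ and $z_j=z^*$, where
\begin{equation}\label{equil}
\frac{1-\sigma}{4x^*}=C'(x^*),\qquad z^*=\frac12-\frac{(1-q)\sigma}{qh}.
\end{equation}
Our unstable examples may be taken with $h$ as large as we please, so the requirement $z^*\ge0$ does not affect the results. Put $\mu=1/(4x^*)$, $a=4(1-\sigma)\mu^2+2c_2$ and
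\[
\kappa=k_1a,\qquad \ell=k_3qh,\qquad H=\frac{qh\mu^2}{a}.
\]
The triple $(\kappa,\ell,H)$ ranges over $(0,\infty)^3$ together with $(k_1,k_3,h)$. We call $H$ the \emph{steepness} of the fine. For linear costs, $H=qh/(4(1-\sigma))$.

\begin{proposition}\label{linear}
In the variables $u_j=\mu(x_j-x^*)$ and $v_j=z_j-z^*$, the linearization of \eqref{model} at the equilibrium is
\begin{equation}\label{lin}
\dot u_j=-\kappa w\bigl(u_j+H(u_j-y_j-v_j)\bigr),\qquad \dot v_j=\ell w\,(u_j-y_j-v_j),
\end{equation}
where $y_1(t)=u_2(t)$ and $y_2(t)=u_1(t-\tau)$. With $I_j=-u_j/\kappa-Hv_j/\ell$, it is equivalent to
\begin{equation}\label{pid}
\dot I_j=wu_j,\qquad y_j=(1+g)u_j+\frac{\alpha}{w}\,\dot u_j+\beta I_j,
\end{equation}
where $g=\dfrac{\kappa+\ell}{\kappa H}$, $\alpha=\dfrac1{\kappa H}$ and $\beta=\dfrac\ell H$. Moreover, $g>1/H$ and $g^2\geq4\alpha\beta$.
\end{proposition}

\begin{proof}
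At the equilibrium, the derivatives of $R_j$ with respect to the firm's own output and the rival's output are $\mu$ and $-\mu$. The second derivative in the own output is $-4\mu^2$, and the mixed derivative is zero. Linearizing
\[
\frac{\partial P_j}{\partial z_j}=qh(R_j-z_j)-(1-q)\sigma,\qquad
\frac{\partial P_j}{\partial x_j}=\Bigl(1-\sigma-\frac{\partial P_j}{\partial z_j}\Bigr)\frac{\partial R_j}{\partial x_j}-C'(x_j)
\]
gives \eqref{lin}, and hence $\dot I_j=wu_j$. Solving the first equation of \eqref{lin} for $y_j$ and substituting $v_j=-\beta(I_j+u_j/\kappa)$ gives \eqref{pid}. These steps are reversible. The two inequalities follow from $\ell>0$ and $(\kappa+\ell)^2\ge4\kappa\ell$.
\end{proof}

Any other smooth fine with $F''=h$ at the equilibrium has the same linearization.

We use the following standard facts, see \cite[Chapters~8 and~10]{HV} and \cite[Theorem~5.1.5]{He}. Some power of the monodromy operator of \eqref{lin} is compact. Its nonzero spectrum consists of the numbers $e^{2\pi\lambda}$ for which \eqref{lin} has a nonzero solution equal to $e^{\lambda t}$ times a $2\pi$-periodic function. Such a $\lambda$ is called an \emph{exponent}. The equilibrium of \eqref{model} is asymptotically stable if all exponents have negative real part, and unstable if one has positive real part. Stability always means local stability.

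\begin{lemma}\label{continuation}
Fix $w,\tau,\kappa,\ell$ and $H_0>0$. If no exponent lies on the imaginary axis for any $H\in(0,H_0]$, then the equilibrium is asymptotically stable for $H=H_0$.
\end{lemma}

\begin{proof}
For $H=0$ the system \eqref{lin} is triangular, and its exponents have real part $-\kappa$ or $-\ell$. The monodromy operator is norm continuous in $H\geq0$ and has a compact power, so its spectral radius is continuous in $H$. This radius is less than $1$ at $H=0$ and never equals $1$ on $[0,H_0]$.
\end{proof}

Let $w_n$ and $\tilde w_n$ be the Fourier coefficients of $w$ and $1/w$, so that $w_0=1$. Put
\[
W_n=\max\{|w_n|,|\tilde w_n|\},\qquad \Gamma=\sum_{n\geq1}W_n,\qquad \theta_n=\Bigl|\sin\frac{n\tau}2\Bigr|,\qquad \bar\alpha=\alpha\tilde w_0 .
\]
Jensen's inequality gives $\bar\alpha\geq\alpha$. Since $w\geq1-2\Gamma$, we have $\tilde w_0\le4$ when $\Gamma\le3/8$. Thus
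\begin{equation}\label{gab}
\bar\alpha\beta\leq g^2\qquad\text{if }\Gamma\leq3/8.
\end{equation}

\begin{lemma}\label{fourier}
Suppose that $i\omega$ is an exponent, with $\omega$ real, and put $\omega_n=\omega+n$. Then there is a nonzero, rapidly decreasing sequence $\uu_n\in\mathbb C^2$ such that
\begin{equation}\label{rows}
\omega_m\bigl(J_m-(1+g)\bigr)\uu_m=i\sum_nT_{mn}\uu_n\qquad(m\in\mathbb Z),
\end{equation}
where
\[
J_m=\begin{pmatrix}0&1\\e^{-i\omega_m\tau}&0\end{pmatrix},\qquad T_{mn}=\alpha\omega_m\omega_n\tilde w_{m-n}-\beta w_{m-n}.
\]
The matrix $T$ is Hermitian, $T_{mm}=\bar\alpha\omega_m^2-\beta$, and
\begin{equation}\label{offdiag}
|T_{mn}|\leq W_{m-n}\sqrt{Q_mQ_n},\qquad\text{where } Q_n=\bar\alpha\omega_n^2+\beta .
\end{equation}
\end{lemma}

\begin{proof}
The corresponding solution is smooth. Write $(u_1,u_2)=\sum\uu_ne^{i\omega_nt}$. This function is nonzero, since otherwise the first equation of \eqref{lin} would give $v_1=v_2=0$. Take the $m$-th coefficient of the second equation of \eqref{pid}, multiply by $\omega_m$, and eliminate $I_j$ by the first equation. The result is \eqref{rows}, also when $\omega_m=0$. The bound \eqref{offdiag} follows from $\alpha\le\bar\alpha$ and the Cauchy--Schwarz inequality.
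\end{proof}

To produce unstable exponents we need a weak form of the operator Rouch\'e theorem of \cite{GS}.

\begin{lemma}\label{hurwitz}
Let $K_\nu(\zeta)$ be compact operators on a Banach space, analytic and uniformly bounded for $\zeta$ in a disc centered at $\zeta_0$, which converge in norm to $K(\zeta)$ for each $\zeta$. Suppose that $\zeta_0$ is the only point of the disc at which $1+K$ is not invertible. Then, for large $\nu$, the operator $1+K_\nu$ has a nontrivial kernel at some point of the disc.
\end{lemma}

\begin{proof}
By Vitali's theorem the convergence is locally uniform. Hence $(1+K_\nu)^{-1}$ is uniformly bounded on a small circle about $\zeta_0$ for large $\nu$. If the conclusion failed along a subsequence, these inverses would exist on the whole disc by compactness. By the maximum principle they would be uniformly bounded at $\zeta_0$. Then $1+K(\zeta_0)$ would be invertible.
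\end{proof}

We also use the fact that $A_\nu K_\nu\to AK$ in norm if $A_\nu\to A$ strongly, $K_\nu\to K$ in norm and $K$ is compact.

For $\re\lambda>0$, consider the following operators on $2\pi$-periodic functions:
\[
\partial_\lambda=\frac{d}{dt}+\lambda,\qquad N\phi=\partial_\lambda^{-1}(w\phi),\qquad (U\phi)(t)=e^{-\lambda\tau}\phi(t-\tau).
\]
The next lemma reduces instability to an equation which describes very fast adjustment of the outputs.

\begin{lemma}\label{fast}
Let $\eta,H,\tau_0>0$ and $\gamma=H/(1+H)$. Suppose that, for $\tau=\tau_0$ and some $\lambda=\lambda_*$ with positive real part, the equation
\begin{equation}\label{limit}
(1+\eta N)^2\phi=\gamma^2U\phi
\end{equation}
has a nonzero solution in $L^2$. Then, with $\ell=(1+H)\eta$, the equilibrium is unstable for all sufficiently large $\kappa$ and all $\tau$ in a neighborhood of $\tau_0$.
\end{lemma}

\begin{proof}
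We work with continuous periodic functions and the supremum norm. The solution $\phi$ is continuous, because $\phi=-(1-\gamma^2U)^{-1}(2\eta N+\eta^2N^2)\phi$. For $r>0$, the operator $B_r=(1+r^{-1}N^{-1})^{-1}$ is given by
\[
(B_r\psi)(t)=\int_{-\infty}^trw(s)\exp\Bigl(-r\int_s^tw-\lambda(t-s)\Bigr)\psi(s)\,ds .
\]
It is compact, analytic in $\lambda$, norm continuous in $r$, and has norm at most $1$. It tends strongly to $1$ as $r\to\infty$, and in norm to $0$ as $\lambda\to+\infty$. Also $(1+rN)^{-1}=1-B_r$.

Let $r_1<r_2$ be the roots of $r^2-(\kappa+\kappa H+\ell)r+\kappa\ell$. This polynomial is negative at $\kappa(1+H)$, so the roots are positive and $\gamma_\kappa:=\kappa H/r_2<\gamma$. As $\kappa\to\infty$ we have $r_1\to\eta$, $r_2\to\infty$ and $\gamma_\kappa\to\gamma$. By \eqref{pid}, the periodic factor of $y_j$ is obtained from that of $u_j$ by applying
\[
L=1+g+\alpha N^{-1}+\beta N=\gamma_\kappa^{-1}(1+r_1N)(1+r_2^{-1}N^{-1}).
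\]
Thus $\lambda$ is an exponent whenever $1-UL^{-2}$ has a nontrivial kernel. With $V=\gamma_\kappa^2UB_{r_2}^2$ we have $\|V\|\leq\gamma^2<1$ and
\[
1-UL^{-2}=(1-V)(1+K_{\kappa,\tau}),\qquad K_{\kappa,\tau}=(1-V)^{-1}V\,(2B_{r_1}-B_{r_1}^2).
\]
Along any sequence with $\kappa\to\infty$ and $\tau\to\tau_0$, the operator $V$ tends strongly to $\gamma^2U$, where $U$ now has delay $\tau_0$. Hence $K_{\kappa,\tau}$ tends in norm to a compact analytic $K$ with
\[
(1-\gamma^2U)(1+K)=1-\gamma^2U(1+\eta N)^{-2}.
\]
At $\lambda_*$ the right side annihilates $(1+\eta N)^2\phi\neq0$. On the other hand, $1+K$ is invertible for large real $\lambda$. By the analytic Fredholm theorem, the points where it is not invertible are isolated. Lemma~\ref{hurwitz}, applied on a small disc about $\lambda_*$, finishes the proof.
\end{proof}

In the Fourier basis, $N$ has entries $w_{m-n}/\lambda_m$, where $\lambda_m=\lambda+im$. Let $N'$ be its off-diagonal part. Then
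\begin{equation}\label{split}
(1+\eta N)^2-\gamma^2U=\Delta+2\eta N'+\eta^2N^2,
\end{equation}
where $\Delta$ is diagonal, with entries satisfying
\begin{equation}\label{Delta}
\Delta_n=1-\gamma^2e^{-\lambda_n\tau}+\frac{2\eta}{\lambda_n},\qquad \re\Delta_n\geq1-e^{-\tau\re\lambda}.
\end{equation}

\section{Seasonal adjustment speeds}

We now give one criterion for instability and two for stability, and then deduce the main theorem.

\begin{definition}
A delay $\tau>0$ is \emph{safe} if the equilibrium of \eqref{model} is asymptotically stable for all $k_1,k_3,h>0$. The set of safe delays is denoted by $S(w)$.
\end{definition}

The criterion for instability involves the function
\[
\Phi(\omega)=\sum_{n\in\mathbb Z}\frac{|w_n|^2}{\omega+n},\qquad\omega\in\mathbb R\setminus\mathbb Z .
\]

\begin{proposition}\label{unsafe}
Suppose that $\tau/2\pi$ is irrational and $\sum_{n\neq0}|w_n|^2/\theta_n^2<\infty$. If $\Phi(\omega)<0$ for some positive integer multiple $\omega$ of $2\pi/\tau$, then there are speeds and an arbitrarily steep fine for which the equilibrium is unstable at all delays near $\tau$. In particular, $\tau$ is not in the closure of $S(w)$.
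\end{proposition}

\begin{proof}
We solve \eqref{limit} for small $\eta$, with
\[
\gamma^2=e^{-\eta^3},\qquad \lambda=i\omega+\frac{2i\eta}{\omega\tau}+\eta^2\zeta .
\]
Note that $H\to\infty$ as $\eta\to0$. The variable $\zeta$ ranges over a closed disc in the open right half plane, to be chosen below. The letters $c,M$ denote positive constants independent of $\eta$, $\zeta$ and the Fourier indices.

Since $\omega$ is irrational, $|\lambda_n|\geq c(1+|n|)$. By \eqref{Delta}, $\re\Delta_n\geq c\eta^2$ for all $n$. Since $e^{-i\omega\tau}=1$, Taylor expansion gives, as $\eta\to0$,
\begin{equation}\label{limits}
\Delta_n\to1-e^{-in\tau}\neq0\quad(n\neq0),\qquad
\frac{\Delta_0}{\eta^2}\to\Delta_*:=\tau\zeta+\frac2{\omega^2}+\frac{4i}{\omega^3\tau}.
\end{equation}
For $m\neq n$ we have $|\Delta_m|+|\Delta_n|\geq|\Delta_m-\Delta_n|\geq\theta_{m-n}-M\eta$. If $\theta_{m-n}\geq2M\eta$, the larger of $|\Delta_m|$ and $|\Delta_n|$ is at least $\theta_{m-n}/4$. Otherwise both are at least $c\eta^2\geq c\,\theta_{m-n}^2/(4M^2)$. In either case, after decreasing $c$,
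\begin{equation}\label{pair}
|\Delta_m\Delta_n|\geq c\,\eta^2\theta_{m-n}^2 .
\end{equation}

Using principal square roots, write \eqref{split} as $\Delta^{1/2}(1+K_\eta)\Delta^{1/2}$, where
\[
K_\eta=2\eta\,\Delta^{-1/2}N'\Delta^{-1/2}+(\eta\Delta^{-1/2})N^2(\eta\Delta^{-1/2}).
\]
By \eqref{pair}, the entries of the first term are bounded by
\[
\frac{M|w_{m-n}|}{\theta_{m-n}(1+|m|)},
\]
which is square summable over $m\ne n$. In the second term, $N^2$ converges in the Hilbert--Schmidt norm, and the diagonal factors are bounded and converge entrywise. By dominated convergence, $K_\eta$ is uniformly bounded and converges in the Hilbert--Schmidt norm to an operator $K$. By \eqref{limits}, the entries of $K$ vanish outside row $0$ and column $0$, and
\[
K_{00}=-\frac{\Phi(\omega)}{\omega\Delta_*},\qquad
K_{0n}K_{n0}=-\frac{4|w_n|^2}{\omega(\omega+n)(1-e^{-in\tau})\Delta_*}\quad(n\neq0).
\]
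Therefore $1+K$ fails to be invertible exactly when $1+K_{00}=\sum_{n\neq0}K_{0n}K_{n0}$, that is, when
\[
\Delta_*=\frac{\Phi(\omega)}\omega-\frac4\omega\sum_{n\neq0}\frac{|w_n|^2}{(\omega+n)(1-e^{-in\tau})}.
\]
This equation has a single solution $\zeta_0\in\mathbb C$. The real part of $(1-e^{-in\tau})^{-1}$ is $1/2$, so the small divisors disappear on taking real parts:
\[
\tau\re\zeta_0+\frac2{\omega^2}=\frac{\Phi(\omega)}\omega-\frac2\omega\Bigl(\Phi(\omega)-\frac1\omega\Bigr).
\]
Hence $\re\zeta_0=-\Phi(\omega)/(\omega\tau)>0$, and we may center the disc at $\zeta_0$. By Lemma~\ref{hurwitz}, for every small $\eta$ equation \eqref{limit} has a nonzero solution with $\re\lambda>0$. Lemma~\ref{fast} now applies.
\end{proof}

For the opposite direction we need a version of \eqref{pair} which is uniform in all the parameters. For real $\omega\neq0$ put
\[
b(\omega)=\bar\alpha\omega-\frac\beta\omega,\qquad s(\omega)=|g+ib(\omega)|,\qquad
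d_\pm(\omega)=\bigl|1+g+ib(\omega)\mp e^{-i\omega\tau/2}\bigr|,
\]
and let $d=\min\{d_+,d_-\}$ and $\rho=s/d$. The functions $s,d,\rho$ are even, and $d\ge g$. If $\bar\alpha\beta\leq g^2$, then
\begin{equation}\label{sbound}
\bar\alpha|\omega|+\frac{\beta}{|\omega|}=\sqrt{b(\omega)^2+4\bar\alpha\beta}\leq2s(\omega).
\end{equation}

\begin{lemma}\label{twomodes}
Suppose that $\bar\alpha\beta\leq g^2$, and put $\delta(\omega)=|\sin(\omega\tau/2)|$. Then
\begin{equation}\label{r1}
\delta^2\rho\leq10\min\{1,s\}.
\end{equation}
If $\omega,\omega'\neq0$ and $k=\omega-\omega'$ is a nonzero integer, then
\begin{equation}\label{r2}
\theta_k^3\,\rho(\omega)\rho(\omega')\leq320\,|k|\,(1+\tau).
\end{equation}
\end{lemma}

\begin{proof}
We have $d\geq|1+g+ib|-1\geq\sqrt{1+s^2}-1\geq s^2/(2+s)$. Hence
\begin{equation}\label{r3}
\rho\leq1+2/s,\qquad \min\{1,s\}\,\rho\leq3 .
\end{equation}
Also $d\geq\delta-s$. If $s\leq\delta/2$, this gives $\delta\rho\leq2s$. If $s>\delta/2$, then \eqref{r3} gives $\delta\rho\leq5$, while $\delta\le2\min\{1,s\}$. This proves \eqref{r1}.

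Next we claim that
\begin{equation}\label{r4}
\rho\leq3+2\tau/\bar\alpha,\qquad\text{and hence}\qquad\min\{1,\bar\alpha\}\,\rho\leq3+2\tau .
\end{equation}
We may assume $\omega>0$. If $\omega\tau\geq\pi$, then $s\geq\bar\alpha/\tau$ by \eqref{sbound}, and the claim follows from \eqref{r3}. Suppose that $\psi=\omega\tau/2<\pi/2$. Then $d_-\geq1$, so $s\leq d_-+2\leq3d_-$. Moreover,
\[
d_+^2=(g+1-\cos\psi)^2+(b+\sin\psi)^2 .
\]
If $b\geq0$, this gives $s\leq d_+$. If $b<0$, then $\omega<\sqrt{\beta/\bar\alpha}\leq g/\bar\alpha\leq d_+/\bar\alpha$, and so $s\leq d_++\psi\leq(1+\tau/(2\bar\alpha))\,d_+$. This proves \eqref{r4}.

Finally, let primes denote values at $\omega'$, and assume $\theta_k>0$. Since $\theta_k\leq\delta+\delta'$, we may suppose by symmetry that $\delta\geq\theta_k/2$. Then $|\omega|\geq\theta_k/\tau$, and \eqref{sbound} gives
\[
s\leq s'+|b-b'|\leq s'+\bar\alpha|k|+\frac{\beta|k|}{|\omega\omega'|}\leq\Bigl(1+\frac{2|k|\tau}{\theta_k}\Bigr)s'+|k|\bar\alpha .
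\]
The inequality between the two ends remains true when $s$, $s'$ and $\bar\alpha$ are replaced by their minima with $1$. Combining it with \eqref{r1}, \eqref{r3} and \eqref{r4}, we get
\[
\rho\rho'\leq\frac{40}{\theta_k^2}\Bigl(3+\frac{6|k|\tau}{\theta_k}+|k|(3+2\tau)\Bigr)\leq\frac{320\,|k|(1+\tau)}{\theta_k^3}.\qedhere
\]
\end{proof}

\begin{proposition}\label{safe}
If $\tau/2\pi$ is irrational and
\begin{equation}\label{small}
72\sqrt{1+\tau}\,\sum_{k\geq1}\frac{k^{1/2}\,W_k}{\theta_k^{3/2}}<1,
\end{equation}
then $\tau$ is safe.
\end{proposition}

\begin{proof}
The hypothesis gives $\Gamma<1/72$, so \eqref{gab} applies. By Lemma~\ref{continuation}, it suffices to exclude an exponent $i\omega$, with $\omega$ real, for arbitrary $\kappa,\ell,H>0$. Suppose there is one, and take $\uu_n$ from Lemma~\ref{fourier}. Put $E_n=|\omega_n|d(\omega_n)$ and $\rho_n=\rho(\omega_n)$ if $\omega_n\neq0$. Put $E_n=\beta$ and $\rho_n=1$ if $\omega_n=0$.

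The matrix $J_m$ is unitary, with eigenvalues $\pm e^{-i\omega_m\tau/2}$. Moving the term $n=m$ of \eqref{rows} to the left therefore gives
\[
E_m|\uu_m|\leq\sum_{n\neq m}|T_{mn}|\,|\uu_n|\qquad(m\in\mathbb Z).
\]
By \eqref{sbound}, $Q_n\leq2\rho_nE_n$ for all $n$. By \eqref{offdiag}, the bounded sequence $Y_n=E_n^{1/2}|\uu_n|$ then satisfies
\[
Y_m\leq2\sum_{n\neq m}W_{m-n}\sqrt{\rho_m\rho_n}\;Y_n .
\]
We have $\theta_{m-n}^3\rho_m\rho_n\leq320|m-n|(1+\tau)$. This is \eqref{r2} when $\omega_m\omega_n\ne0$, and it follows from \eqref{r1} otherwise. Since $4\sqrt{320}<72$, the number $\sup Y_n$ is at most itself times the left side of \eqref{small}. Hence all $\uu_n$ vanish, a contradiction.
\end{proof}

When the fine is not too steep, no arithmetic condition is needed.

\begin{proposition}\label{mild}
If $\Gamma^2H+12\Gamma\leq2$, then the equilibrium is asymptotically stable for all delays and all speeds.
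\end{proposition}

\begin{proof}
Here $\Gamma\leq1/6$, so \eqref{gab} applies. The hypothesis persists when $H$ decreases, so again it suffices to show that \eqref{rows} forces all $\uu_n$ to vanish. Let $\varsigma_m,\varsigma_m'\in\{1,-1\}$ be the signs of $\omega_m$ and $T_{mm}$, with the sign of $0$ taken to be $1$. Put
\[
\nu=\frac\Gamma{1-2\Gamma},\qquad E=\sum_m|\omega_m|\,|\uu_m|^2,\qquad X_m=Q_m^{1/2}|\uu_m| .
\]
Multiply \eqref{rows} by $\varsigma_m$, take the Hermitian product with $(1+i\nu\varsigma_m\varsigma_m')\uu_m$, and sum over $m$. Since $J_m$ is unitary, the real parts give
\begin{equation}\label{energy}
\bigl(\sqrt{1+\nu^2}-1-g\bigr)E\geq\re\sum_{m,n}(i\varsigma_m+\nu\varsigma_m')\,T_{mn}\langle\uu_n,\uu_m\rangle .
\end{equation}
Consider first the terms containing $i\varsigma_m$. Since $T$ is Hermitian, the pairs with $\varsigma_m=\varsigma_n$ contribute nothing to the real part. Let $X_+$ and $X_-$ be the restrictions of $X$ to the indices with $\varsigma_m=1$ and $\varsigma_m=-1$. Note that $\varsigma_m>\varsigma_n$ implies $m>n$. By \eqref{offdiag}, the remaining pairs contribute in absolute value at most
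\[
2\sum_{\varsigma_m>\varsigma_n}W_{m-n}X_mX_n\leq2\Gamma\|X_+\|_2\|X_-\|_2\leq\Gamma\|X\|_2^2 .
\]
Next, $|T_{mm}|\geq Q_m-2\sqrt{\bar\alpha\beta}\,|\omega_m|\geq Q_m-2g|\omega_m|$. Hence the terms containing $\nu\varsigma'_m$ contribute at least
\[
\nu\bigl(\|X\|_2^2-2gE-2\Gamma\|X\|_2^2\bigr)=\Gamma\|X\|_2^2-2\nu gE .
\]
Thus \eqref{energy} yields $g(1-2\nu)E\leq(\sqrt{1+\nu^2}-1)E\leq\nu^2E/2$. On the other hand,
\[
g(1-2\nu)>\frac{(1-4\Gamma)(1-2\Gamma)}{H(1-2\Gamma)^2}\geq\frac{1-6\Gamma}{H(1-2\Gamma)^2}\geq\frac{\nu^2}2 .
\]
So $E=0$, and $\uu_m=0$ whenever $\omega_m\neq0$. If $\omega_m=0$, then \eqref{rows} now reads $\beta\uu_m=0$.
\end{proof}

The three propositions combine into our main result.

\begin{theorem}\label{main}
Consider the duopoly \eqref{model}, with $w$ smooth, positive, $2\pi$-periodic and of mean $1$.
\begin{enumerate}
\item[(a)] Every delay is safe if and only if $w\equiv1$. If $w\not\equiv1$ and $n$ is the least positive integer with $w_n\neq0$, then almost every
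\[
\tau>\frac{2\pi}n\Bigl(\frac1{|w_n|^2}+\frac32\Bigr)
\]
lies outside the closure of $S(w)$.
\item[(b)] If $w$ is not a trigonometric polynomial, then $S(w)$ is nowhere dense.
\item[(c)] Let $f\not\equiv0$ be real, smooth, $2\pi$-periodic and of mean zero. There is $c=c(f)>0$ such that, for all small $\eps>0$, the set $S(1+\eps f)$ contains a Borel set of measure at least $c\,\eps^{-2}$, and its closure has measure at most $c^{-1}\eps^{-2}$. Moreover, almost every $\tau>0$ belongs to $S(1+\eps f)$ for all sufficiently small $\eps$, depending on $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the $2\pi$-periodic function $\Psi(\tau)=\sum_{k\geq1}k^{-4}\theta_k^{-3/2}$. We have $\Psi^{1/2}\leq\sum k^{-2}\theta_k^{-3/4}$, and $\int_0^{2\pi}\theta_k^{-3/4}d\tau$ is finite and independent of $k$. So the set $\mathcal D=\{\Psi<\infty\}$ has full measure. For $\tau\in\mathcal D$ the ratio $\tau/2\pi$ is irrational and $1/\theta_k$ grows at most polynomially in $k$. Hence the summability hypothesis of Proposition~\ref{unsafe} holds on $\mathcal D$ for every smooth $w$.

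(a) If $w\equiv1$ then $\Gamma=0$, and Proposition~\ref{mild} recovers the result of \cite{VAI}. Otherwise, for $0<\omega<n$,
\[
\Phi(\omega)=\frac1\omega-\sum_{k\geq n}\frac{2\omega|w_k|^2}{k^2-\omega^2}\leq\frac1\omega-\frac{2\omega|w_n|^2}{n^2-\omega^2}.
\]
The right side is negative on $(n/r,n)$, where $r=\sqrt{1+2|w_n|^2}$. This interval contains an integer multiple of $2\pi/\tau$ as soon as $\tau>\frac{2\pi}{n}\cdot\frac r{r-1}$, and
\[
\frac r{r-1}=1+\frac{r+1}{2|w_n|^2}\leq\frac1{|w_n|^2}+\frac32 .
\]
Proposition~\ref{unsafe} applies to every such $\tau\in\mathcal D$.

(b) Any open interval of delays contains a point $2\pi m/n$ with $m,n\geq1$ and $w_n\neq0$. We have $\Phi(\omega)\to-\infty$ as $\omega\uparrow n$. Hence $\Phi(2\pi m/\tau)<0$ for all $\tau$ slightly larger than $2\pi m/n$. Choosing such a $\tau$ in $\mathcal D$, we find a point of the interval outside the closure of $S(w)$.

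(c) The upper bound follows from (a), since $w_n=\eps f_n$ for $n\ne0$. For small $\eps$, both $w-1$ and $1/w-1$ are $O(\eps)$ in the $C^5$ norm. So $W_k\leq M\eps k^{-5}$ for $k\ge1$, with $M=M(f)$. By Proposition~\ref{safe}, $\tau$ is safe whenever
\[
72M\eps\sqrt{1+\tau}\;\Psi(\tau)<1 .
\]
This proves the last assertion. Choose $M'$ so that $\Psi\leq M'$ on at least half of each period. Every $\tau>0$ with $\Psi(\tau)\leq M'$ and $1+\tau<(72MM'\eps)^{-2}$ is safe, which gives the lower bound.
\end{proof}

\begin{remark}
The instability is caused by the fine. If the fine term is removed by putting $H=0$ in \eqref{lin}, the outputs obey $\dot u_j=-\kappa wu_j$ and decay for every $w$ and every $\tau$.
\end{remark}

\section{Examples}

We apply the criteria to two explicit seasonal factors, and then return to the model of \cite{VAI} with constant speeds.

\subsection{A sinusoidal season}

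For this example Proposition~\ref{mild} is asymptotically exact.

\begin{theorem}\label{eight}
Consider \eqref{model} with $w(t)=1+\eps\cos t$, and let $0<A<8<A'$. The following hold for all sufficiently small $\eps>0$.
\begin{enumerate}
\item[(a)] If $H\leq A\eps^{-2}$, the equilibrium is asymptotically stable for all delays and all speeds.
\item[(b)] If $H\geq A'\eps^{-2}$, the equilibrium is unstable for $\tau=4\pi+2\eps$, $\ell=(1+H)\eps/4$ and all sufficiently large $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Expanding $1/w$ in a geometric series gives $\Gamma=\eps/2+O(\eps^2)$. So (a) follows from Proposition~\ref{mild}.

If (b) were false, it would fail along a sequence with $\eps\to0$ and $1/(\eps^2H)\to\chi$ for some $\chi\in[0,1/8)$. Along this sequence take $\eta=\eps/4$ and $\lambda=i/2+\eps^2\zeta$ in \eqref{split}, with $\zeta$ in a closed disc in the open right half plane. Put $\omega_n=n+\frac12$. Since $\gamma^2=1-2\chi\eps^2+o(\eps^2)$ and $e^{-4\pi i\omega_n}=1$, for each fixed $n$ we have
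\[
\Delta_n=2i\eps\Bigl(\omega_n-\frac1{4\omega_n}\Bigr)+\eps^2\bigl(4\pi\zeta+2\chi+2\omega_n^2\bigr)+o(\eps^2).
\]
The first term vanishes only for $n=0$ and $n=-1$. By \eqref{Delta}, the operators $\eps^2\Delta^{-1}$ are uniformly bounded. They therefore tend strongly to $\Pi/\Delta_*$, where $\Pi$ is the projection on these two modes and $\Delta_*=4\pi\zeta+2\chi+\frac12$.

The operator $\eps^{-2}(2\eta N'+\eta^2N^2)$ tends in norm to the compact operator $G$ given by
\[
G\phi=\tfrac12\,\partial_{i/2}^{-1}(\phi\cos t)+\tfrac1{16}\,\partial_{i/2}^{-2}\phi .
\]
Thus $\Delta^{-1}(2\eta N'+\eta^2N^2)\to\Pi G/\Delta_*$ in norm. On the range of $\Pi$,
\[
\Pi G\Pi=\begin{pmatrix}-1/4&-i/2\\ i/2&-1/4\end{pmatrix},
\]
which has eigenvalues $1/4$ and $-3/4$. Hence, for $\re\zeta>0$, the operator $1+\Pi G/\Delta_*$ fails to be invertible exactly when $\Delta_*=3/4$. This happens at $\zeta_0=(1-8\chi)/(16\pi)>0$. Center the disc at $\zeta_0$. Lemmas~\ref{hurwitz} and~\ref{fast} then give the instability asserted in (b) for all late terms of the sequence, a contradiction.
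\end{proof}

\subsection{A season with all harmonics}

For $0<r<1$ let
\[
w(t)=\frac{1-r^2}{1-2r\cos t+r^2}=\sum_{n\in\mathbb Z}r^{|n|}e^{int}.
\]
Then $W_1=r/(1-r^2)$ and $W_k=r^k$ for $k\geq2$. Take $\tau=2\pi\varphi$ with $\varphi=(\sqrt5-1)/2$. If $m$ is the integer nearest to $k\varphi$, then
\[
1\leq|m^2+mk-k^2|=|m-k\varphi|\,|m+k(1+\varphi)|\leq3k\,|m-k\varphi| .
\]
Hence $\theta_k\geq2/(3k)$, and the left side of \eqref{small} is at most $300\sum_{k\ge1} k^2W_k$. This is less than $1$ when $r\leq1/400$. For these $r$ the delay $\pi(\sqrt5-1)$ is safe. By Theorem~\ref{main}(b), each of its neighborhoods contains an interval of unsafe delays.

\subsection{Constant speeds and a varying delay}

In the new time $\hat t=\int_0^tw$, system \eqref{model} has the constant speeds $k_1,k_3$ and the delay
\[
\hat\tau(\hat t\,)=\int_{t-\tau}^tw(s)\,ds,
\]
which is smooth and $2\pi$-periodic in $\hat t$. The change of time preserves stability, so all our results apply to the example of \cite{VAI} with this delay. If $\tau$ is a multiple of $2\pi$, then $\hat\tau$ is constant and $\tau$ is safe. Thus ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{main}(a).

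In Theorem~\ref{eight}(b) we have $|\hat\tau-\tau|=\eps|\sin t-\sin(t-2\eps)|\leq2\eps^2$. Taking $\eps^2=9/H$ gives the following. For every sufficiently large $H$, there are constant speeds and a smooth periodic delay within $18/H$ of a constant for which the equilibrium is unstable, although it is asymptotically stable for every constant delay.

\section{Conclusions}

For identical firms and hyperbolic demand, the stability proved in \cite{VAI} for all delays, fines and speeds extends to no smooth nonconstant seasonal factor. Under a seasonal variation of small size $\eps$, either of two restrictions restores it. One may keep all delays and bound the steepness of the fine by a multiple of $\eps^{-2}$, the best multiple being asymptotically $8$ for a sinusoidal season. Or one may keep all fines and restrict the delay to a set of total length of order $\eps^{-2}$. When the season has infinitely many harmonics this set contains no interval, so no measurement of the delay with finite precision can certify that it is safe.

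With constant speeds, a steeper fine reduces evasion at no cost in local stability. With seasonal speeds there is a limit. For linear costs and quadratic fines, \eqref{equil} shows that the evaded share of revenue is $(1-q)\sigma/(2(1-\sigma)H)$. Suppose that $w=1+\eps\cos t$, and that the authority takes $q$ and $\sigma$ as given and wants stability for all delays and speeds. By Theorem~\ref{eight}, the infimum of the evaded shares it can reach is asymptotic to
\[
\frac{(1-q)\sigma}{16(1-\sigma)}\,\eps^2\qquad\text{as }\eps\to0 .
\]
This share is small, so under weak seasonality the conflict arises only near full compliance.

Our results are local and concern $p(u)=1/u$, for which the two conditions on demand in \cite[Corollary~1.4]{VAI} hold with equality. We have not determined the safe delays for other demand functions, nor whether $S(w)$ contains an interval when $w$ is a nonconstant trigonometric polynomial.

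\end{document}
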